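# Phase Tracking With Logarithmic Memory Matches Global Unwrapping Below RMSE π/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—A phase tracker visits each pixel of an $N\times N$ image once. It reads the noisy wrapped data in a window of fixed size, outputs the absolute phase, and passes a state to the next pixel. We study when such a recursion can compete with global unwrapping, and how much memory it needs. The noise is i.i.d. The phase belongs to any translation invariant class with bounded differences, or is a first-order Gauss–Markov field. Suppose that some estimator, of any complexity, has root-mean-squared error (RMSE) at most $r<\pi/2$ with probability tending to one. We prove that a tracker then achieves $r+\varepsilon$ with $(1+o(1))\log_2N$ bits of state, if the pixels are suitably ordered. In the line-by-line order $O(N)$ bits suffice, after a transient of polylogarithmically many lines. Both memory bounds are optimal when the noise density is bounded below and the class contains a family of staircases, however gentle. In this generality the limit $\pi/2$ is exact: in one model a global estimator has RMSE at most $\pi/2$, while every finite-memory tracker has worst-case RMSE of order at least $N$.**

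***Index Terms*—Cycle slips, memory lower bounds, phase tracking, phase unwrapping, scan order, tile merging.**

## I. Introduction

Radar interferometry, magnetic resonance imaging and optical metrology measure a phase only modulo $2\pi$. On the grid $X_N=\{0,\dots,N-1\}^2$ the data are

$$z(x)=W(\varphi(x)+\Delta\varphi(x)),\tag{1}$$

where $\varphi$ is the absolute phase, $\Delta\varphi$ is noise, and $W$ reduces its argument to $[-\pi,\pi)$. If there is no noise and neighboring values of $\varphi$ differ by less than $\pi$, summation of wrapped differences recovers $\varphi$ up to a constant [2], [3]. With noise some of these differences are wrong by $2\pi$. One such *cycle slip* shifts everything computed after it.

### A. Global Methods

A global method suppresses slips by optimizing a criterion over the whole image. Examples are minimum cost flow [4], the $Z\pi M$ algorithm [5] and graph cuts [6]. Some natural criteria are NP-hard [7]. Large images are often cut into tiles, whose solutions must then be merged; see the review [8].

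### B. Tracking Methods

A tracker fits the phase locally and starts each fit from earlier ones [9], [10]. The *PhaseLa* algorithm of Katkovnik, Astola and Egiazarian [1] moves line by line and hands three polynomial coefficients from one pixel to the next. In their experiments it is often more accurate than $Z\pi M$. Their analysis assumes small errors, so it does not cover slips.

The concluding remarks of [1] contrast local with global unwrapping and note that the line-by-line order need not be the best one. This leaves two questions. Does a tracker necessarily lose accuracy on large images? How much does the order matter?

### C. Rigorous Results

Error bounds for noisy modulo samples of smooth functions are given in [11]–[13]. In [12] and [13] the number of samples in a window grows with the image, so that no slip occurs anywhere. With a fixed window, slips generally have positive density and must be repaired. Garban and Sepúlveda [14] show that the posterior mean unwraps a Gauss–Markov field of small variance.

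Our repair mechanism descends from recursive majority voting [15] and hierarchical error correction [16], [17], which also underlie local decoding of quantum codes [18], [19]. Closest to it is the multiscale algorithm of Abbe *et al.* [20], which recovers signs on a grid from their noisy products at low noise. Given side information, El Alaoui and Montanari [21] prove that local algorithms are nearly optimal for finite alphabets, and El Alaoui [22] combines block estimates with a multiscale scheme.

Here there is no side information, the unknown integers and the loss are unbounded, and each output is final when its pixel is visited. The resource to be determined is memory.

## II. Proposed Approach

### A. Models and Trackers

The variables $\Delta\varphi(x)$ are i.i.d., independent of $\varphi$, with an arbitrary distribution. We use two models of the phase.

1) *Model A.* The phase is an unknown element of a class $\Phi$ of functions on $\mathbb Z^2$. The class is closed under translations, and differences between neighboring pixels are bounded by a constant $\theta$. Since $\theta$ may exceed $\pi$, steep and discontinuous surfaces are allowed. All upper bounds and limits are uniform over $\Phi$.

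2) *Model B.* The differences of $\varphi$ are those of the first-order Gauss–Markov field (Gaussian free field) on $\mathbb Z^2$, with energy $\frac\mu2\sum_{x\sim x'}(\varphi(x)-\varphi(x'))^2$. The value $\varphi(0)$ is uniform on $[-\pi,\pi)$ and independent of them. This is the homogeneous form of the prior in [5].

A common multiple of $2\pi$ cannot be identified, so we put

$$\mathrm{RMSE}^2=\min_{k\in\mathbb Z}\frac1{N^2}\sum_{x\in X_N}(\hat\varphi(x)+2\pi k-\varphi(x))^2.\tag{2}$$

An estimator is any sequence of measurable functions $\hat\varphi_N$ of the data on $X_N$. It *attains accuracy* $r$ if $P(\mathrm{RMSE}>r)\to0$ as $N\to\infty$.

A *tracker with window $h$ and memory $M$* consists of an ordering $x^{(1)},\dots,x^{(N^2)}$ of $X_N$, fixed in advance, and a recursion

$$\big(c^{(n)},\hat\varphi(x^{(n)})\big)=F_n\big(c^{(n-1)},\,(z(x))_{x\in X_N,\ |x-x^{(n)}|\le h}\big).\tag{3}$$

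The initial state is fixed, and each state $c^{(n)}$ takes at most $2^M$ values. The maps $F_n$ are arbitrary and may depend on $N$. Distances are measured in the maximum norm. The recursion (26) of [1], with its coefficients stored in finite precision, has this form.

### B. Main Results

*Theorem 1 (Tracking Matches Global Unwrapping):* In Model A or B, suppose that some estimator attains accuracy $r<\pi/2$. Let $\varepsilon>0$ and $0<\delta<1$. There is a window $h$, independent of $N$, with which accuracy $r+\varepsilon$ is attained by each of the following.

a) Trackers with $M=\log_2N+O((\log N)^\delta)$, using on average $O((\log N)^\delta)$ operations per pixel.

b) Line-by-line trackers with $M=O(N)$, using on average $O(1)$ operations per pixel. Here the first $(\log N)^{O(1)}$ lines are omitted from the RMSE.

A run of the given estimator on a tile of fixed size is counted as $O(1)$ operations.

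For the converse, fix an integer $g\ge1$ and a step profile $H$ with $H(t)=0$ for $t<0$ and $H(t)=2\pi$ for $t\ge g$. A *staircase* is a function

$$\varphi_\beta(x)=\sum_{i\ge0}\beta_iH(x_1-ig),\qquad\beta_i\in\{0,1\},\tag{4}$$

where $x_1$ is the coordinate along the lines. For large $g$ and a smooth profile, its slopes and curvatures are arbitrarily small.

*Theorem 2 (Necessary Memory):* In Model A, let $\Phi$ contain all staircases (4) for some $g$ and $H$. Let $W(\Delta\varphi)$ have a density at least $\lambda/2\pi$, where $\lambda>0$. Fix $h$.

a) If $M\le(1-\delta)\log_2N$ for some $\delta>0$, trackers attain no finite accuracy, in any order.

b) There is $c=c(h,g,\lambda)>0$ such that every line-by-line tracker with $M+1\le cN$ satisfies
$$P\big(\mathrm{RMSE}^2\ge cN/(M+1)\big)\ge1/2$$
for some staircase. This remains true if the RMSE is taken over any fixed nonempty set of lines.

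*Theorem 3 (The Limit $\pi/2$):* There is an instance of Model A with the following two properties. Some estimator has $\mathrm{RMSE}\le\pi/2$ with probability one, for all $N$ and $\varphi$. For $N\ge32(2h+1)$, every tracker with window $h$ and finite memory has, for some $\varphi\in\Phi$,
$$P\big(\mathrm{RMSE}\ge cN/(2h+1)\big)\ge1/3,$$
where $c>0$ is an absolute constant.

*Discussion of Theorems 1–3.*

1) Theorem 1 does not assume weak noise or any particular smoothness. Whatever lets a global method reach an accuracy below $\pi/2$ can also be exploited by a tracker.

2) Theorems 1 and 2 apply together, for example, to all surfaces with differences at most $\theta$, $0<\theta<\pi$, in weak Gaussian noise (Section V-D). The necessary and sufficient memory is then $(1+o(1))\log_2N$ bits in the best order and $\Theta(N)$ bits line by line.

3) A line-by-line recursion with a fixed number of $O(\log N)$-bit registers has worst-case RMSE of order at least $\sqrt{N/\log N}$ under the conditions of Theorem 2. No choice of local fit, and no adaptation among bounded windows, prevents this.

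4) The step number $n$ in (3) is not counted as memory. The counters for our schedules would add $O(\log N)$ bits.

Section III builds a pyramid of medians that removes slips between tiles. Section IV prepares the tile estimator. Section V constructs the trackers and proves Theorem 1. Theorems 2 and 3 are proved in Section VI.

## III. Median Pyramid

### A. Tiles and Labels

Write $\|Y\|_q=(E|Y|^q)^{1/q}$. A random variable is *supported* on a rectangle if it is a function of the noise and of the differences of $\varphi$ in that rectangle. In Model A the phase is a fixed parameter, and only the noise matters.

*Proposition 1 (Decoupling):* There is an absolute constant $\kappa$ with the following property. Let $Y,Y'$ be supported on squares of side $\ell$ at distance at least $d\ell$, where $d\ge\kappa$. Put $\rho=\kappa/d$. Then

$$|\mathrm{cov}(Y,Y')|\le\rho\|Y\|_2\|Y'\|_2,\qquad E|YY'|\le\|Y\|_{1+\rho}\|Y'\|_{1+\rho}.\tag{5}$$

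The proof is in the Appendix.

Call an estimator *regular* if it is bounded for each $N$ and its error, modulo a common multiple of $2\pi$, is supported on $X_N$. We may assume that the estimator in Theorem 1 is regular, by two modifications.

First, in Model B, apply it to $W(z-z(0)+\tau)$ and add $z(0)-\tau$ to the result. Modulo a common multiple of $2\pi$, the new error is the original error for the phase $\varphi-\varphi(0)-\Delta\varphi(0)+\tau$. It is therefore supported on $X_N$. Averaging over uniform $\tau\in[-\pi,\pi)$ gives the original failure probability, so some fixed $\tau$ is no worse.

Second, in either model, replace the estimate by the constant $z(0)$ if its oscillation exceeds $N^3$. This happens with probability tending to zero. Then subtract a multiple of $2\pi$ to bring its first value into $[-\pi,\pi)$.

Fix an integer $m$ with $r<(\pi/2)\sqrt{1-1/m}$, and let $L$ be a multiple of $m$. Write $[t]=\lfloor t+1/2\rfloor$. For an $L\times L$ square $T$, let $\hat\varphi_T$ be the estimate computed from the data in $T$, and put

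$$k(T)=\big[\mathrm{mean}_T(\varphi-\hat\varphi_T)/2\pi\big],\qquad e_T=\hat\varphi_T+2\pi k(T)-\varphi.$$

The error $e_T$ is supported on $T$. Its root mean square $R_T$ is the RMSE on $T$.

Partition the plane into $L\times L$ tiles indexed by $u\in\mathbb Z^2$, and let $k_0(u)$ be the integer $k(T)$ of tile $u$. Suppose $v$ follows $u$ horizontally or vertically. Slide tile $u$ onto tile $v$ in $m$ equal steps, through squares $T_0,\dots,T_m$. The *label* of the edge $(u,v)$ is

$$a_0(u,v)=\sum_{i=1}^m\Big[\frac1{2\pi}\mathrm{mean}_{T_{i-1}\cap T_i}(\hat\varphi_{T_{i-1}}-\hat\varphi_{T_i})\Big].\tag{6}$$

Reversing an edge changes the sign of its label. Define the integer error $\eta_0$ by the case $j=0$ of

$$a_j(u,v)=k_j(v)-k_j(u)+\eta_j(u,v).\tag{7}$$

Then $\eta_0$ is given by (6) with each $\hat\varphi_T$ replaced by $e_T$, so it is supported on the two tiles. The mean of $e_T$ over an overlap is at most $R_T/\sqrt{1-1/m}$ in absolute value. If $R_T\le r$, this is less than $\pi/2$. Consequently

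$$|\eta_0(u,v)|\le C(m)\sum_{i=0}^m(1+R_{T_i})\cdot\mathbf 1\{\max_iR_{T_i}>r\}.\tag{8}$$

For fixed $L$ the labels are bounded, and $e_T$ and $\eta_0$ have bounded moments of every order.

### B. Median Step

Put $D=\lceil4\kappa\rceil+3$ and $Q=11D$. A node $u\in\mathbb Z^2$ of level $j+1$ represents the block $Qu+\{0,\dots,Q-1\}^2$ of nodes of level $j$. Its *root* is $Qu$. Thus a node of level $j$ covers a square *cell* of side $LQ^j$ pixels. It belongs to the image if its whole cell does.

For $i=1,\dots,5$, the $i$th *stub* of $u$ is the following path of level $j$, in coordinates relative to $Qu$:

$$(0,0)\to(iD,0)\to(iD,(5+i)D)\to((5+i)D,(5+i)D).$$

For adjacent $u,v$, the $i$th *bridge* is the straight segment joining the ends of their $i$th stubs. Let $\Gamma_i$ go from $Qu$ to $Qv$ along the stub of $u$, the bridge, and the reversed stub of $v$. Denote the sum of labels along a path by $a_j(\Gamma)$, and set

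$$a_{j+1}(u,v)=\mathrm{med}_{1\le i\le5}\,a_j(\Gamma_i).\tag{9}$$

The five paths share their endpoints, so errors near a root cannot be outvoted. We absorb these errors into the quantity being estimated. Let $\alpha_i(u)$ be the sum of $\eta_j$ along the $i$th stub of $u$, and define

$$k_{j+1}(u)=k_j(Qu)-\mathrm{med}_i\,\alpha_i(u).\tag{10}$$

If $\gamma_i$ is the sum of $\eta_j$ along the $i$th bridge, then (7) holds at level $j+1$ with

$$\eta_{j+1}(u,v)=\mathrm{med}_i\big(\alpha_i(u)+\gamma_i-\alpha_i(v)\big)-\mathrm{med}_i\,\alpha_i(u)+\mathrm{med}_i\,\alpha_i(v).\tag{11}$$

By induction, $\eta_j(u,v)$ is supported on the cells of $u$ and $v$. Taking suprema over edges, and over $\Phi$ in Model A, put

$$P_j=\sup P(\eta_j\ne0),\qquad V_j=\sup E\eta_j^2,\qquad S_q=\sum_{j\ge0}\sup\|\eta_j\|_q.$$

*Proposition 2 (Contraction):* For an absolute constant $C_0\ge1$,

$$C_0P_j\le(C_0P_0)^{(4/3)^j},\qquad C_0V_j\le(C_0V_0)^{(4/3)^j},\tag{12}$$

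and $\sup|a_j|\le C_0^j\sup|a_0|$. If $C_0P_0\le1/2$, then $S_4<\infty$. Moreover, $S_2\to0$ as $V_0\to0$.

The proof is in the Appendix. In particular, a label of level $j$ occupies $O(j+1)$ bits.

### C. Differences Between Arbitrary Nodes

Let $\mathcal R$ be a rectangle of nodes of level $i$. For $j\ge i$, let $\mathcal R_j$ be the rectangle of level-$j$ nodes whose cells are covered by $\mathcal R$. All labels inside $\mathcal R_j$ can be computed from those inside $\mathcal R$.

Suppose $\mathcal R_j$ is nonempty and $u\in\mathcal R$. Put $u_i=u$, and let $u_{l+1}$ be the node of $\mathcal R_{l+1}$ nearest, in each coordinate, to $\lfloor u_l/Q\rfloor$. Since $|u_l-Qu_{l+1}|<2Q$, a fixed path $\Lambda_l$ in $\mathcal R_l$ leads from $Qu_{l+1}$ to $u_l$ with at most one bend and fewer than $4Q$ edges. The *ascent*

$$U_j(u;\mathcal R)=\sum_{l=i}^{j-1}a_l(\Lambda_l)\tag{13}$$

estimates $k_i(u)-k_j(u_j)$. By (7), its error is

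$$\sum_{l=i}^{j-1}\big(\eta_l(\Lambda_l)+k_{l+1}(u_{l+1})-k_l(Qu_{l+1})\big).$$

By (10), the $l$th term is bounded by a sum of at most $14Q$ values $|\eta_l|$.

Now suppose that the sides of $\mathcal R$ have ratio at most 3, and take the last $j$ with $\mathcal R_j$ nonempty. The shorter side of $\mathcal R$ is less than $2Q^{j+1-i}$, so both sides of $\mathcal R_j$ are less than $6Q$. For $u,v\in\mathcal R$, add to $U_j(v;\mathcal R)-U_j(u;\mathcal R)$ the labels along a fixed shortest path from $u_j$ to $v_j$. Call the result $A(u,v;\mathcal R)$. It estimates $k_i(v)-k_i(u)$.

Hence the errors of $U_j$ and $A$ have $q$-norm at most $C_1S_q$, with $C_1=40Q$, whatever the size of $\mathcal R$. By (10), the same bound holds for $k_j(u)-k_i(Q^{j-i}u)$.

## IV. Accuracy of the Tile Estimates

The hypothesis of Theorem 1 makes failures on large tiles rare, but it does not limit their size. We use the pyramid once to obtain such a limit.

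*Proposition 3:* Assume the hypothesis of Theorem 1, and let $\varepsilon'>0$. There is a regular estimator for which, for all sufficiently large multiples $L$ of $m$,

$$\|R_T\|_2\le r+\varepsilon',\qquad S_2\le\varepsilon',\qquad C_0P_0\le1/2.$$

*Proof:* For the given regular estimator, (8) shows that $P_0\to0$ as $L\to\infty$. Fix a tile size with $C_0P_0\le1/2$. Let $\mathcal R$ be the set of all tiles in $X_N$, and define

$$\psi=\hat\varphi_u+2\pi A(0,u;\mathcal R)\quad\text{on tile }u.$$

A pixel outside the complete tiles copies the nearest value. The error $\psi+2\pi k_0(0)-\varphi$ is supported on $X_N$. Since $S_4<\infty$, its fourth moment is bounded uniformly in the pixel and in $N$. Thus the RMSE $R'$ of $\psi$ has a bounded fourth moment.

Let $p_N\to0$ bound the failure probability of $\hat\varphi_N$, and choose $\tau_N\to\infty$ with $\tau_N^2p_N\to0$. Keep $\hat\varphi_N$ if its distance from $\psi$, in the sense of (2), is at most $\tau_N$. Otherwise use $\psi$.

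The new estimator is regular, and its RMSE never exceeds $\tau_N+R'$. An estimate with RMSE at most $r$ is rejected only if $R'>\tau_N-r$. Therefore

$$E(\mathrm{RMSE}-r)_+^2\le2\tau_N^2p_N+2\|R'\|_4^2\sqrt{p_N}+E\big(R'^2\mathbf 1\{R'>\tau_N-r\}\big)\to0.$$

Now use the new estimator on tiles of side $L\to\infty$. Then $\limsup\|R_T\|_2\le r$, and (8) gives $P_0\le V_0\to0$. Proposition 2 completes the proof. ∎

## V. Tracking Algorithms

### A. Output Formula and Its Accuracy

Put $c_1=2\log Q/\log(4/3)$ and fix an integer $t>2c_1/\delta$. Apply Proposition 3 with $\varepsilon'(1+6\pi tC_1)\le\varepsilon/2$ and $L^2\ge9^t$. Take $h=3L$.

The $O(N)$ marginal pixels outside the complete tiles are assigned to their nearest tile, whose estimate is extended by copying the nearest value. The window of any pixel then contains its tile and the adjacent tiles of the image.

Let $J$ be the least multiple of $t$ with $(4/3)^J\ge(\log_2N)^2$. Then

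$$(\log_2N)^2\le Q^J=O((\log N)^{c_1}),\qquad P_J\le2^{-(\log_2N)^2}.$$

So the event $\Omega$ that all level-$J$ labels in the image are exact has probability tending to one. Let $K(w)$ be the sum of these labels along a path from node $0$ to node $w$. On $\Omega$ it equals $k_J(w)-k_J(0)$ for every path. Taking a shortest path gives

$$|K(w)|\le N(\log N)^{O(1)}.\tag{14}$$

At a pixel $x$ of tile $u$, both trackers will output

$$\hat\varphi(x)=\hat\varphi_u(x)+2\pi\big(K(w)+\omega\big),\tag{15}$$

where $w$ is a level-$J$ node determined by $x$, and the *offset* $\omega$ estimates $k_0(u)-k_J(w)$. We will arrange that the error $\zeta(x)$ of $\omega$ is supported within distance $O(Q^J)$ of $x$, and that

$$\|\zeta(x)\|_q\le3tC_1S_q,\qquad q=2,4.\tag{16}$$

These properties give the claimed accuracy. On $\Omega$,

$$\hat\varphi(x)+2\pi k_J(0)-\varphi(x)=Y(x):=e_u(x)+2\pi\zeta(x),$$

where $e_u=\hat\varphi_u+2\pi k_0(u)-\varphi$ also at marginal pixels. The variables $Y(x)$ have uniformly bounded fourth moments.

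Let $\bar Y$ be the average of $Y(x)^2$ over the image, with $o(N)$ initial tile rows possibly omitted. Minkowski's inequality and Proposition 3 give $(E\bar Y)^{1/2}\le r+\varepsilon/2+o(1)$. The supports of the $Y(x)$ have polylogarithmic size, so the covariance bound in (5) gives $\mathrm{var}\,\bar Y\to0$. By Chebyshev's inequality, $P(\mathrm{RMSE}>r+\varepsilon)\to0$.

It remains to compute (15) within the stated memory.

### B. Line-by-Line Order

We prove Theorem 1b). Omit the first $Q^J$ tile rows from the RMSE. While a later tile row is scanned, let $\mathcal R$ consist of all earlier tile rows, so that $\mathcal R_J$ is nonempty. If $u'$ is the tile above $u$, use

$$\omega=U_J(u';\mathcal R)+a_0(u',u),$$

and let $w$ be the end of this ascent. Section III-C gives (16) and the required support.

At every level $j$, the ascent passes through the last row of $\mathcal R_j$ and uses only its last $2Q$ rows. The same number of rows suffices to compute a new row of labels at level $j+1$. The tracker stores these rows for $j\le J$, together with $K(w)$ on the last row of $\mathcal R_J$. It collects level-0 labels from its windows, and updates the pyramid after each tile row except the last. The memory is

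$$O\Big(\sum_{j\le J}NQ^{-j}(j+1)+NQ^{-J}\log N\Big)=O(N).$$

The pyramid has $O(N^2)$ labels, and each costs $O(1)$ operations. The term of level $j$ in (13) changes $O(NQ^{-j})$ times along a line. Storing the partial sums of (13) from the top level down therefore gives $O(N)$ operations per line. ∎

### C. Order With Logarithmic Memory

We prove Theorem 1a). Different pixels of a tile can be visited at different times. The tracker can therefore recompute the labels of a tile a bounded number of times instead of storing them. However, every one of these visits must produce an accurate output.

Put $\ell=J/t$ and $b=Q^\ell$. By the choice of $t$, $b^2J=O((\log N)^\delta)$. The procedure $\mathrm{VISIT}(i,u,\omega)$ receives a node $u$ of level $i\ell$ and an estimate $\omega$ of $k_{i\ell}(u)-k_J(w)$. It returns the labels of the edges at $u$ that lie in the image.

**VISIT$(0,u,\omega)$.** Go to a new pixel of tile $u$, output (15), and compute the labels from the window. If this is the last call for this tile, also visit all its remaining pixels and output (15) there.

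**VISIT$(i+1,u,\omega)$.**

1) Let $\mathcal R$ be the set of level-$i\ell$ nodes of the image lying in the cell of $u$ or in the eight surrounding cells. Put $o=bu$ and $\mathcal R'=\{o\}$. Call $\mathrm{VISIT}(i,o,\omega)$ and store the returned labels.

2) While $\mathcal R'\ne\mathcal R$, select a row or column that extends $\mathcal R'$ inside $\mathcal R$, lengthening its shorter side whenever possible. For each new node $v$, with neighbor $v'\in\mathcal R'$, call
$$\mathrm{VISIT}\big(i,\ v,\ \omega+A(o,v';\mathcal R')+a_{i\ell}(v',v)\big)$$
and store the returned labels. Then add the row or column to $\mathcal R'$.

3) Compute the labels at $u$ by applying (9) through $\ell$ levels. Return them and erase the stored labels.

**Main loop.** Start with $K=0$. Go through the level-$J$ nodes in a back-and-forth order, so that consecutive nodes are adjacent. At $w$, call $\mathrm{VISIT}(t,w,0)$, and then add to $K$ the label of the edge to the next node. Clip $K$ to the range (14), which has no effect on $\Omega$.

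The sequence of calls does not depend on the data. Each node of level $i\ell$ belongs to at least one and at most nine of the rectangles $\mathcal R$. Each tile is thus called between $1$ and $9^t\le L^2$ times, and every pixel is visited exactly once. All labels needed in step 2 were returned by earlier calls. The procedure is therefore a tracker of the form (3).

Both sides of $\mathcal R$ lie between $b$ and $3b$, so the sides of $\mathcal R'$ always have ratio at most 3. Each of the $t$ nested calls adds at most three errors to the offset: the difference $k_{(i+1)\ell}(u)-k_{i\ell}(o)$, the error of $A$, and the error of one label. Each has $q$-norm at most $C_1S_q$ and is supported within $O(Q^J)$ of the current pixel. This proves (16).

The state consists of $K$ and, for each nested call, $O(b^2)$ integers of $O(J)$ bits. By (14),

$$M=\log_2N+O(\log\log N)+O(b^2J)=\log_2N+O((\log N)^\delta).$$

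There are $O(N^2)$ calls. The offset passed to a call and the labels returned by it cost $O(b^2)$ operations. ∎

### D. Example

Let $\Phi$ contain all functions with differences at most $\theta$, where $0<\theta<\pi$. Let the noise be Gaussian with variance $\sigma^2>0$. The conditions of Theorem 2 hold.

To check the hypothesis of Theorem 1, use single pixels as tiles. Put $\hat\varphi_u=z(u)$ and $a_0(u,v)=[(z(u)-z(v))/2\pi]$, and define $k_0$ by $z+2\pi k_0=\varphi+W(\Delta\varphi)$. Then $|\eta_0|\le2$, and $\eta_0=0$ unless the two wrapped noise values differ by at least $\pi-\theta$. So $V_0\to0$ as $\sigma\to0$.

Run the procedure of Section V-C, allowing repeated visits and keeping the first output at each pixel. By the calculation in Section V-A, this estimator attains an accuracy below $\pi/2$ when $\sigma$ is small.

## VI. Limits of Tracking

### A. Arbitrary Order

We prove Theorem 2a). Fix an integer $s>1/\delta$ and put $n=\lfloor N/(2sg)\rfloor$. Take $2s-1$ consecutive vertical bands of $n$ steps each. Put $\beta_i=0$ in the $s$ odd bands. In the $l$th even band, let exactly the first $\nu_l$ coefficients equal one, where $\nu_1,\dots,\nu_{s-1}$ are independent and uniform on $\{1,\dots,n\}$.

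Choose a uniformly random pixel in each odd band, farther than $h$ from its vertical sides. The phase is zero modulo $2\pi$ in these $s$ windows, so their data are independent of $\nu$. Given the pixels and these data, the vector of the $s$ outputs has at most $2^{sM}$ possible values.

Fix $r<\infty$ and suppose that $\mathrm{RMSE}\le r$. By Markov's inequality, with probability at least $1/2$ over the choice of pixels, all $s$ errors in (2) are bounded by a constant depending on $s$ and $r$. In that case the output vector determines each $\nu_l$ up to a bounded number of choices. Hence

$$P(\mathrm{RMSE}\le r)=O\big(2^{sM}n^{-(s-1)}\big)=O(N^{1-s\delta})\to0.$$

Some fixed staircase satisfies the same bound. ∎

### B. Line-by-Line Order

We prove Theorem 2b). Let the $\beta_i$ be independent fair bits. We use the standard representation of noise by erasures (compare [20, Th. 2]). By the density bound, each observation can be generated as follows: with probability $\lambda$ it is *erased*, that is, replaced by an independent uniform variable, and otherwise it follows (1) with another noise law.

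Fix a line. Call step $i$ *hidden* if all pixels in its $g$ columns within distance $h$ of this line are erased. These events are independent and have probability at least $p=\lambda^{(2h+1)g}$.

Condition on the erasures and the data within distance $h$ of the line, and on the coefficients of the steps that are not hidden. Modulo $2\pi$, a step affects only its own columns, so the hidden coefficients remain independent fair bits. The output on the line is now one of at most $2^M$ fixed curves, one for each entering state.

Take $G=4(M+1)$ consecutive segments of $3n$ steps each, where $n=\lfloor N/(3gG)\rfloor$. For a fixed curve $f$ and a segment, let $Z$ be the mean of $\varphi-f$ on its last third minus the mean on its first third. Then $Z$ is $2\pi$ times the sum of the $\beta_i$ in the middle third, plus a function of the $\beta_i$ in the other two thirds. In particular, the variables $Z$ of different segments are conditionally independent.

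Call a segment *poor* if fewer than $pn/2$ of its middle steps are hidden. For $n\ge n_0(p)$ this has probability at most $1/16$. A sum of $k$ fair bits takes each value with probability at most $k^{-1/2}$. So for a segment that is not poor, the conditional probability of $|Z|\le c'\sqrt n$ is at most

$$(c'\sqrt n/\pi+1)(pn/2)^{-1/2}\le1/16,$$

provided $c'=c'(p)$ is small and $n_0$ is large. The assumption $M+1\le cN$ ensures $n\ge n_0$.

Give weight 1 to poor segments and weight $1/16$ to the others. The weights are independent and have means at most $1/8$. For a given curve and a given set of $G/2$ segments, the conditional probability that all of them have $|Z|\le c'\sqrt n$ is at most the product of their weights. Summing over curves and sets, and then averaging, bounds the probability that this ever occurs by

$$2^M2^G8^{-G/2}=2^{-M-2}\le1/4.$$

A segment with $|Z|>c'\sqrt n$ has total squared error at least $gnZ^2/2$, whatever constant is added to the output. Since $3gGn\ge N/2$, with probability at least $3/4$ the mean squared error on the line is at least $c'^2n/24$ for every added constant.

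By Markov's inequality, with probability at least $1/2$ this holds on at least half of the lines under consideration. Finally, $n\ge N/(24g(M+1))$. Averaging over $\beta$ gives the required staircase. ∎

### C. Failure at Accuracy π/2

We prove Theorem 3. Let the noise equal $0$ or $\pi$ with equal probabilities. The data then reveal $\varphi$ modulo $\pi$ and nothing else.

Take an even integer $\ell\ge2$ and bit strings $\xi,\xi'$ of a common length $B$. Let $\chi\in\{0,1\}$ be their inner product modulo 2. Give column $x_1$ a *tag* consisting of $\ell$ and $x_1\bmod2\ell$. Append $\xi$ to it if $x_1\equiv0\pmod\ell$, and $\xi'$ if $x_1\equiv\ell/2\pmod\ell$. Encode the countably many possible tags by distinct numbers in $[0,\pi)$. Let $\Phi$ consist of all functions

$$\varphi(x)=\mathrm{tag}(x_1)+\pi\chi\lfloor x_1/\ell\rfloor$$

and their translates. Their differences are at most $2\pi$.

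A global estimator reads the tags. It therefore knows the ramp $\pi\lfloor x_1/\ell\rfloor$ up to a common multiple of $2\pi$. If $N\ge\ell$, it sees both strings and recovers $\varphi$ with zero RMSE. If $N<\ell$, the ramp takes at most two consecutive values, which can be shifted by a multiple of $2\pi$ into $\{0,\pi\}$ or $\{-\pi,0\}$. Adding half of this shifted ramp to the tags gives RMSE at most $\pi/2$ for either value of $\chi$.

Now fix a tracker and take $\ell=4(2h+1)$. No window contains both strings. Two parties holding $\xi$ and $\xi'$ can simulate the tracker with shared random bits, since $z$ has the law of $W(\mathrm{tag}+\pi\cdot\text{fair bit})$ independently at each pixel. The first party performs all steps whose windows avoid the $\xi'$ columns, and the second performs the others. Passing the state costs at most $N^2M$ bits.

The first party knows the outputs and tags on at least $N/2$ columns. Since $N\ge8\ell$, the ramp has standard deviation at least $\pi N/(16\ell)$ on these columns. The party subtracts the tags from the outputs and decides whether the result is closer, modulo constants, to zero or to the ramp. This gives $\chi$ whenever the RMSE is below a small absolute multiple of $N/\ell$.

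Any protocol with shared randomness that computes the $B$-bit inner product, with error probability at most $1/3$ on every input, must exchange $\Omega(B)$ bits [23]. Taking $B$ much larger than $N^2(M+1)$ proves the theorem. ∎

## VII. Concluding Remarks

In the models considered, tracking loses no asymptotic accuracy below RMSE $\pi/2$, while the order of the pixels can change the necessary memory exponentially. The results have the following limitations.

1) They are asymptotic. The window depends on how fast the given estimator becomes reliable, and our constants are large. The constant in Theorem 2b) decreases exponentially with $h$ in our proof, so the theorem does not conflict with the experiments in [1].

2) The trackers use the given estimator as a subroutine. They inherit its accuracy but do not say how to design it. The order in Section V-C also makes jumps of polylogarithmic length.

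3) The model in Theorem 3 is artificial, since it uses noise of period $\pi$ and data of unlimited precision. We do not know whether the range $r<\pi/2$ can be enlarged for Gaussian noise and the usual smoothness classes.

## Appendix

*Proof of Proposition 1:* In Model A the two variables are independent. In Model B, rescale the field so that $\mu=1$.

For a finitely supported $f$ with zero sum, let $H_f$ be its discrete potential and $\mathcal E$ the Dirichlet form. Thus $\langle f,F\rangle=\mathcal E(H_f,F)$ for finitely supported $F$, and

$$\mathrm{cov}(\langle f,\varphi\rangle,\langle f',\varphi\rangle)=\langle f',H_f\rangle=\mathcal E(H_f,H_{f'}).$$

Let $f$ and $f'$ be supported on the first and second square. The differences of $H_f$ are harmonic away from the first square. The squared value of a discrete harmonic function at the center of a ball is at most an absolute constant times its mean square over the ball [24, Ch. 6]. For large $d$, all differences of $H_f$ within distance $\ell+1$ of the second square are therefore at most $C\mathcal E(H_f,H_f)^{1/2}/(d\ell)$.

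Subtract from $H_f$ its value at a point of that square. Multiply by a cutoff that equals one on the square and decreases linearly to zero over distance $\ell$. The resulting $F$ satisfies $\mathcal E(F,F)\le C'\mathcal E(H_f,H_f)/d^2$. Hence, for a suitable $\kappa$,

$$|\langle f',H_f\rangle|=|\mathcal E(H_{f'},F)|\le\frac\kappa d\,\mathcal E(H_f,H_f)^{1/2}\mathcal E(H_{f'},H_{f'})^{1/2}.$$

So every correlation between linear functionals of the two Gaussian vectors of differences is at most $\rho$. Under this condition, the two bounds in (5) for functions of these vectors are Gebelein's inequality and Nelson's hypercontractive inequality [25]. The noises in the two squares are independent of each other and of the field. Averaging over them first and applying Jensen's inequality gives (5) in general. ∎

*Proof of Proposition 2:* Consider the level-$j$ edges in the blocks of adjacent nodes $u,v$ of level $j+1$. We first show that (11) vanishes if the union of the edges with nonzero error has diameter less than $D$.

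Call the segment $Qu+[0,5D]\times\{0\}$ the *trunk* of $u$. It is at distance at least $D$ from the bridges and from the stubs of $v$, and the same holds with $u$ and $v$ exchanged. There are three cases.

1) An erroneous edge lies in the trunk of $u$. Then all $\gamma_i$ and $\alpha_i(v)$ vanish, so (11) is zero.

2) An erroneous edge lies in the trunk of $v$. Then all $\gamma_i$ and $\alpha_i(u)$ vanish. Since $\mathrm{med}_i(-\alpha_i)=-\mathrm{med}_i\,\alpha_i$, (11) is again zero.

3) Neither trunk contains an erroneous edge. Outside the trunks, $\Gamma_i$ uses only vertical lines with coordinate $iD$ or $(5+i)D$ modulo $Q$, and horizontal lines with coordinate $(5+i)D$ modulo $Q$. Distinct parallel lines of this kind are at least $D$ apart. The erroneous edges of the paths thus lie on at most one vertical and one horizontal line, and affect at most two indices. For the other three indices, $\alpha_i(u)=\gamma_i=\alpha_i(v)=0$. All three medians in (11) vanish.

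In general, call two edges $e,e'$ *separated* if their union has diameter at least $D$, and put

$$\Xi=\max_{e,e'\text{ separated}}\min(|\eta_j(e)|,|\eta_j(e')|).$$

The edges with $|\eta_j|>\Xi$ have a union of diameter less than $D$. Setting all other errors to zero therefore makes (11) vanish. A median is 1-Lipschitz in the maximum norm, a stub has at most $20D$ edges, and a bridge has $11D$. It follows that

$$|\eta_{j+1}(u,v)|\le91D\,\Xi.\tag{17}$$

The errors of separated edges are supported on squares of side $2LQ^j$ at distance at least $(D-3)LQ^j$. By the choice of $D$, (5) applies with $\rho\le1/2$. For integers $|\eta|^{3/2}\le\eta^2$, so

$$P(\eta_j(e)\ne0,\ \eta_j(e')\ne0)\le P_j^{4/3},\qquad E|\eta_j(e)\eta_j(e')|\le V_j^{4/3}.$$

There are at most $16Q^4$ separated pairs, and $\Xi^2$ is at most the sum of $|\eta_j(e)\eta_j(e')|$ over them. Thus (17) gives $P_{j+1}\le CP_j^{4/3}$ and $V_{j+1}\le CV_j^{4/3}$ with an absolute $C$. This proves (12) for $C_0\ge C^3$, and shows that $S_2=\sum_jV_j^{1/2}\to0$ as $V_0\to0$.

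The paths in (9) and (11) have bounded length. After enlarging $C_0$, we have $\sup|a_j|\le C_0^j\sup|a_0|$ and $\sup\|\eta_j\|_8\le C_0^j\sup\|\eta_0\|_8$. Finally, $\|\eta_j\|_4\le\|\eta_j\|_8P_j^{1/8}$, which is summable when $C_0P_0\le1/2$. ∎
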